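\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\pE}{\operatorname{\widetilde{\mathbb{E}}}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pn}[1]{\|#1\|_{\sim}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Gb}{\bm{G}}
\newcommand{\Rb}{\bm{R}}
\newcommand{\V}{\bm{V}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Dc}{\mathcal{D}}

\title{Identification of LTI Systems from a\\Single Adversarially Corrupted Trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}

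\begin{document}
\maketitle

\begin{abstract}
We study the identification of a stable, partially observed linear system from one input/output trajectory, after an adversary has inspected the record and replaced an $\eps$ fraction of its time steps. For every fixed $\alpha>0$, we give a polynomial-time estimator of the first $T$ Markov parameters whose spectral norm error is $O(\Gamma\eps^{1-\alpha})$, where $\Gamma$ is the peak gain from the input and noise to the output. Neither the error nor the tolerated corruption rate depends on $T$, the system order, or the numbers of inputs and outputs. In contrast, a corruption rate of $1/T$ can spoil every row of the usual regression. We prove that error of order $\Gamma\eps$ is unavoidable for any estimator and any trajectory length. A second estimator attains error $\widetilde O(\Gamma\sqrt{\eps})$ per output from a nearly linear number of samples. Both results extend to the covariances of arbitrary stationary Gaussian processes with bounded spectrum.
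\end{abstract}

\section{Introduction}
A model used for control design is often fitted to one long record of inputs and outputs. Oymak and Ozay \cite{OO} showed that least squares learns the Markov parameters from such a record at essentially the rate of independent samples. Later work improved the dependence on stability, order and memory \cite{SBR,SRD,Lee,BLMY}. These guarantees require every sample to follow the model, while long records contain dropouts, sensor faults and sometimes forged values.

For independent Gaussian samples, a constant fraction of outliers can be tolerated in polynomial time with dimension-free error \cite{DKKLMS,LRV}. A trajectory presents a further obstacle. Each input appears in $T$ rows of the regression for $T$ Markov parameters, so altering every $T$-th input leaves no clean row. Robust regression applied to the rows therefore requires $\eps\lesssim1/T$. One can instead estimate each lag robustly, as in \cite{MG}, but adding up those errors costs a factor $\sqrt T$. Both guarantees disappear as the memory grows. This is an instance of the propagation of outliers \cite{AVYZ,MMY}.

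Earlier work on this difficulty falls into two groups. (i) Robust time series analysis introduced data cleaning for spectral estimation \cite{KMT} and models that limit the propagation of outliers \cite{MPY}, with mostly asymptotic analysis. The finite-sample result of \cite{BJKK} tolerates a corruption rate that decreases with the autoregressive order. (ii) Recent work in learning and control treats other forms of attack. These include randomly timed corruptions of a known system \cite{CKMY}, corruption of a fraction of many independent trajectories \cite{KM}, and attacks on the state when the learner designs the inputs \cite{KimL}. The recent preprint \cite{RT} also studies linear systems under adversarial corruptions; we have not checked its guarantees against ours.

In this paper we show that the dependence on memory can be removed. The adversary may choose both the times and the values, and may alter both inputs and outputs. Our main estimator tolerates an absolute constant corruption rate. Its error is dimension-free and nearly linear in $\eps$ (Theorems \ref{thm:simple} and \ref{thm:main}), and this is nearly optimal (Theorem \ref{thm:lower}). To our knowledge, no earlier polynomial-time method has these properties.

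We use the sum-of-squares approach to robust estimation \cite{KSS,HL}, which searches for a small repair of the data that has Gaussian moments. Following \cite{KMZ}, we match moments and carry out part of the argument outside the proof system. The new difficulty is that clean inputs interact with repaired outputs at other times, and the moments of neither trajectory control this interaction. We split each test filter into pieces of constant gain. On a piece that occupies a fraction $\delta$ of the frequencies, the repair has energy at most about $\eps/\sqrt\delta$. We prove that the clean inputs preserve the energy of all such signals up to a relative excess of about $\sqrt\delta$, with no logarithm of the dimension. The two factors cancel.

\section{Problem Setup}\label{sec:setup}
We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The letter $C$ and the symbol $\lesssim$ refer to absolute constants. For polynomials, $P\preceq Q$ means that $Q-P$ is a sum of squares. Throughout, $0<\eps\le\eps_0$ for a small absolute constant $\eps_0$, $\ell=\log(1/\eps)$, and $\zeta\in(0,1/2)$ is a failure probability.

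Consider a system with $n$ states, $p$ inputs and $m$ outputs,
\begin{equation}\label{eq:sys}
x_{t+1}=\bm Ax_t+\bm Bu_t+w_t,\qquad y_t=\bm Cx_t+\bm Du_t+z_t,\qquad x_1=0,
\end{equation}
where $\rho(\bm A)<1$. The sequences $u_t,w_t,z_t$ are independent Gaussian white noises with standard deviations $\sigma_u>0,\sigma_w,\sigma_z$. We wish to estimate
\[
\Gb=[\bm D,\ \bm{CB},\ \dots,\ \bm C\bm A^{T-2}\bm B]\in\R^{m\times Tp}.
\]
Let $\Phi_y$ be the steady-state spectral density of the output, and let $\Gamma$ be a known number with $\sup_\omega\|\Phi_y(\omega)\|\le\sigma_u^2\Gamma^2$. Writing $F(z)=\bm C(zI-\bm A)^{-1}$ and $G=F\bm B+\bm D$, one may take
\[
\Gamma=\|G\|_{\mathcal H_\infty}+(\sigma_w\|F\|_{\mathcal H_\infty}+\sigma_z)/\sigma_u .
\]

\noindent{\bf Corruption model:} We observe $(\tilde u_t,\tilde y_t)_{t=1}^N$, which differs from $(u_t,y_t)_{t=1}^N$ at no more than $\eps N$ times. Our guarantees hold on an event that depends only on the clean trajectory, simultaneously for all such corruptions.

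\medskip
The proofs use only a few properties of \eqref{eq:sys}. Call a centered, jointly Gaussian sequence $(u_t,y_t)_{t=1}^N$ a \emph{normalized pair} if
\[
\Cov(u_1,\dots,u_N)\preceq I,\qquad \Cov(y_1,\dots,y_N)\preceq I,\qquad \E u_tu_t^\top=\Sigma,\qquad \E y_su_t^\top=R_{s-t},
\]
for some unknown matrices $\Sigma$ and $R_k$. For \eqref{eq:sys}, the sequence $(u_t/\sigma_u,\,y_t/(\sigma_u\Gamma))$ is a normalized pair, because truncating a convolution operator does not increase its norm. In that case $\Gb=\Gamma[R_0,\dots,R_{T-1}]$.

\subsection{Repair Procedure}\label{sec:proc}
{\bf Blocks and filters.} Set $L=2T$ and $J=\lfloor N/L\rfloor$. Cut the record into $J$ blocks of length $L$, discard the remainder, and append $L$ zeros to each block. From now on, $t=(j,i)$ denotes a \emph{site}, with block number $j$ and position $i\in\mathbb Z_{2L}$. A site is \emph{live} if $0\le i<L$. There are $M=2LJ\in[N,2N]$ sites, of which at most $\eps M$ are corrupted. Write $\avg$ for the average over all sites. Put $\Sigma_t=\Sigma$ at live sites and $\Sigma_t=0$ elsewhere.

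Lags range over $-L<k\le L$, and $t+k$ is a cyclic shift within the block. Let $\bar u_t=(u_{t+k})_k$ and $\bar y_t=(y_{t+k})_k$. The empirical correlations satisfy
\[
S_k(u,y)=\avg y_{t+k}u_t^\top,\qquad \E S_k(u,y)=\beta_kR_k,\qquad \beta_k=\frac{L-|k|}{2L}.
\]
Let $\Rb=[R_{1-L},\dots,R_{L-1},0]$. For $N\ge2L$ we have $\|\Rb\|\le1$, since its nonzero blocks are blocks of the cross-covariance between the $L$-th output and the whole input sequence.

A \emph{filter} $v=(v_k)_k\in\R^{2Lp}$ maps a scalar signal $b$ to the $\R^p$-valued signal $(\V b)_t=\sum_kv_kb_{t+k}$. Given also $\psi\in\R^m$, define
\begin{equation}\label{eq:hf}
h=\V(\psi^\top y),\qquad f_t=\ip{u_t}{h_t},\qquad\text{so that}\qquad \avg f_t=\sum_k\psi^\top S_k(u,y)v_k .
\end{equation}
At a live site in position $i$, put $K_i=\{-i,\dots,L-1-i\}$. For $g\in\R^{2Lp}$ define
\[
H_t(v,g)=\sum_{k\in K_i}v_kg_k^\top,\qquad W_t(v,g)=(\tr H_t)^2+\tr(H_t^2).
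\]
Both are zero at the other sites. Since $\E h_tu_t^\top=H_t(v,\Rb^\top\psi)$, Wick's formula shows that the following polynomial in $(\psi,v)$ has mean zero:
\[
\Dc(u,y,\Rb,\Sigma)=\avg\big[f_t^2-h_t^\top\Sigma_th_t-W_t(v,\Rb^\top\psi)\big].
\]

\noindent{\bf The program.} Fix an even integer $q\ge4$. The variables are a matrix $\Rb'=[R_k']_k$ and, at each live site, $u_t',y_t'$ and an indicator $c_t$. The last three are zero at the other sites. Define $h',f'$ from $u',y'$ as in \eqref{eq:hf}.

A pseudo-expectation is a linear functional $\pE$ on polynomials of degree at most $4q$ in these variables, with $\pE1=1$ and $\pE P^2\ge0$. It satisfies an equation $Q=0$ if $\pE PQ=0$, and an inequality $Q\ge0$ if $\pE P^2Q\ge0$, for every $P$ within the degree bound. We impose the following conditions.
\begin{itemize}
\item[(P1)] $\pE$ satisfies $c_t^2=c_t$, $\ (1-c_t)(u_t'-\tilde u_t)=0$, $\ (1-c_t)(y_t'-\tilde y_t)=0$, and $\avg c_t\le\eps$.
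\item[(P2)] $\pE\avg\ip{\phi}{\bar u_t'}^q\preceq(2q)^{q/2}\|\phi\|^q$, and the same holds for $\bar y_t'$.
\item[(P3)] $\pE\avg(f_t')^q\preceq(8q)^q\|\psi\|^q\|v\|^q$.
\item[(P4)] $\pE\Rb'\Rb'^\top\preceq I$ and $\pE\sum_k\|S_k(u',y')-\beta_kR_k'\|_F^2\le\eps^2$.
\item[(P5)] $\pE\Dc(u',y',\Rb',\widehat\Sigma)\succeq-35q\eps^{1-2/q}\|\psi\|^2\|v\|^2$.
\end{itemize}
Here $\phi,\psi,v$ are indeterminates, and each condition is a semidefinite constraint on $\pE$.

\medskip
\noindent{\bf Algorithm 1.} Find a pseudo-expectation satisfying (P1) and (P2), and set $\widehat\Sigma=2\pE\avg u_t'u_t'^\top$. With this matrix fixed, find a pseudo-expectation satisfying (P1)--(P5). Return $\widehat R_k=\pE R_k'$ for $|k|<T$.

\medskip
As is customary, we count a semidefinite program of polynomial size as polynomial time and do not track numerical precision.

\section{Results on Learning Markov Parameters}
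We first state the guarantee for \eqref{eq:sys}. Run Algorithm 1 on the normalized record and let $\widehat\Gb=\Gamma[\widehat R_0,\dots,\widehat R_{T-1}]$.

\begin{theorem}\label{thm:simple}
Let $q\ge4$ be even and let $N\ge N_0=\big(qT(m+p)\log(2/\zeta)\big)^{Cq}\eps^{-C}$. The estimator runs in time $N^{O(q)}$. With probability at least $1-\zeta$, for every $\eps$-corruption of the trajectory,
\[
\|\widehat\Gb-\Gb\|\le C\,\Gamma\,q^{3/2}\,\eps^{1-2/q}\log^3(1/\eps).
\]
\end{theorem}

\noindent{\bf Remark:} A fixed $q>2/\alpha$ gives error $O(\Gamma\eps^{1-\alpha})$ with time and sample size polynomial in $T,m,p,1/\eps$. Taking $q\asymp\log(1/\eps)$ gives error $O(\Gamma\eps\log^{9/2}(1/\eps))$, in time that is polynomial for each fixed $\eps$. The system affects the error only through $\Gamma$. The sample size involves neither the order nor the mixing time.

\medskip
Theorem \ref{thm:simple} is a special case of our main theorem.

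\begin{theorem}\label{thm:main}
Let $(u,y)$ be any normalized pair, let $q\ge4$ be even and let $N\ge N_0$. With probability at least $1-\zeta$, for every $\eps$-corruption, both programs in Algorithm 1 are feasible and
\[
\big\|[\widehat R_k-R_k]_{|k|<T}\big\|\le Cq^{3/2}\eps^{1-2/q}\log^3(1/\eps).
\]
\end{theorem}

The input in Theorem \ref{thm:main} need not be white or independent of the noise, so stationary closed-loop records are covered. Taking $u=y$ estimates the autocovariances of any stationary Gaussian vector process with bounded spectral density.

The sample size $N_0$ is much larger than the $\widetilde O(Tp)$ that least squares needs on clean data \cite{OO}. If error of order $\sqrt\eps$ per output is acceptable, this cost can be avoided.

\medskip
\noindent{\bf Algorithm 2} (one output).
\begin{enumerate}
\item Clip each $\tilde y_t$ to $[-\sqrt{2\ell},\sqrt{2\ell}]$.
\item Take the unitary Fourier transform of each padded block. At each frequency, if the vector of the $J$ coefficients has norm above $2\sqrt J$, rescale it to that norm. Transform back to obtain $\hat y$.
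\item Form $\tilde P_t=(\hat y_{t+k}\tilde u_t)_k\in\R^{2Lp}$. Among weights $\theta_t\in[0,1]$ with $\avg\theta_t\ge1-2\eps$, find $\hat\theta$ minimizing $\|\avg\theta_t\tilde P_t\tilde P_t^\top\|$.
\item Return $\widehat R_k=\beta_k^{-1}\avg\hat\theta_t\hat y_{t+k}\tilde u_t^\top$ for $|k|<T$.
\end{enumerate}

\begin{theorem}\label{thm:fast}
Let $(u,y)$ be a normalized pair with $m=1$, and suppose $N\ge CTp\,\eps^{-1}\log^4(N/\zeta)$. Algorithm 2 runs in polynomial time. With probability at least $1-\zeta$, for every $\eps$-corruption,
\[
\big\|[\widehat R_k-R_k]_{|k|<T}\big\|\le C\sqrt{\eps}\,\log^{3/2}(1/\eps).
\]
\end{theorem}

One may always overstate $\eps$. Hence, once $N$ exceeds $Tp$ by a polylogarithmic factor, each row of $\Gb$ is learned to accuracy $\widetilde O(\Gamma\sqrt\eps+\Gamma\sqrt{Tp/N})$.

\subsection{From Covariances to Models}
Theorem \ref{thm:simple} controls the norm required by the perturbation analysis of the Ho--Kalman algorithm in \cite[Section 5]{OO}, so that analysis applies to $\widehat\Gb$ unchanged. Passing to the Hankel matrix costs a factor $\sqrt T$ there. For scalar autoregressive models, no such loss occurs.

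\begin{corollary}\label{cor:ar}
Let $y$ be a scalar stationary Gaussian autoregression of order $n$ whose spectral density lies in $[1/\kappa,1]$, with $\kappa$ known. Take $T=n+1$ and $N\ge N_0$. From any $\eps$-corruption, its coefficient vector can be estimated in time $N^{O(q)}$, with probability at least $1-\zeta$, to Euclidean error $C(\kappa q)^{3/2}\eps^{1-2/q}\log^3(1/\eps)$.
\end{corollary}

\section{Limits of Identification: Narrow All-Pass Factors Are Invisible}
One might hope to replace $\Gamma$ by the noise level or by the $\mathcal H_2$ norm of the system. The next theorem rules this out. It concerns systems with one input and one output, with $\sigma_u=1$, $\sigma_w=0$ and $\sigma_z=\sigma>0$.

\begin{theorem}\label{thm:lower}
Let $G$ and $Q$ be stable real rational transfer functions, with $|Q|=1$ on the unit circle. Suppose that
\[
\|Q-1\|_{\mathcal H_2}\sqrt{1+\|G\|_{\mathcal H_2}^2/\sigma^2}\le\eps/2 .
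\]
For all sufficiently large $N$, there is a randomized $\eps$-corruption of the trajectory of $G$ whose law is within total variation distance $1/4$ of the clean trajectory of $GQ$.
\end{theorem}

For example, take $\sigma=1$, $a=1-\eps^2/16$, and
\[
G(z)=\frac{\sqrt{1-a^2}}{z-a},\qquad Q(z)=\frac{az-1}{z-a}.
\]
Then $\|G\|_{\mathcal H_2}=1$ and $\|Q-1\|^2_{\mathcal H_2}=2(1-a)$, so the hypothesis holds. Both systems have $\Gamma^2=2/(1-a)=32/\eps^2$. Since $Q(1/a)=0$, the functions $G$ and $GQ$ are orthogonal in $\mathcal H_2$. Their Markov parameter vectors are therefore more than $1$ apart for large $T$. It follows that every estimator, on one of the two systems and with probability at least $3/8$, has
\[
\|\widehat\Gb-\Gb\|\ge1/2\ge\Gamma\eps/12 .
\]
This holds however long the trajectory is, although the noise level and the $\mathcal H_2$ norm both equal one. Thus Theorem \ref{thm:simple} with $q\asymp\log(1/\eps)$ is optimal up to a power of $\log(1/\eps)$.

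\section{Conclusions}
The Markov parameters of a stable linear system can be learned in polynomial time when a constant fraction of a single trajectory is adversarial. The worst-case price is $\Gamma\eps$ up to logarithmic factors in $\eps$, whatever the memory and the dimensions.

Several questions remain. We do not obtain error $\widetilde O(\Gamma\eps)$ with a polynomial running time whose degree is independent of $\eps$. Our bounds lose a factor $\sqrt m$ in Frobenius norm. Finally, the analysis requires Gaussian data with bounded spectrum, and the adversary alters the record but not the plant. Marginally stable systems and attacks on the dynamics need further ideas.

\appendix
\section{Proof of the Results on Learning Markov Parameters}
The proofs rest on two facts about the clean trajectory. The first is the main technical estimate and is proved in Appendix \ref{app:chaos}. The second is proved in Appendix \ref{app:moments}.

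Let $[x]_a$ be the Euclidean projection of $x\in\R^p$ onto the ball of radius $a$. For a filter $v$, write $\hat v(\omega)=\sum_kv_ke^{\mathrm i\omega k}$ at the $2L$ Fourier frequencies. Let $\delta(v)$ be the fraction of these frequencies at which $\hat v\ne0$. The orthogonal projection $\Pi$ onto the range of $\V$ is a convolution within each block. Its symbol has rank one where $\hat v\ne0$ and vanishes elsewhere, so its diagonal blocks satisfy $\tr\Pi_{tt}=\delta(v)$.

\begin{lemma}\label{lem:uniform}
Let $\tau=CpL\log(Mp/\zeta)$. With probability at least $1-\zeta/2$, for every filter $v$, every $d$ in the range of $\V$, and every $a\in[3,M]$,
\[
\sum_t\ip{u_t}{[d_t]_a}^2\le\sum_td_t^\top\Sigma_td_t+C\gamma(\gamma+\|d\|),\qquad
\gamma=\sqrt{\delta(v)}\,\|d\|\log^{3/2}a+\frac{\sqrt M}{a}+a\sqrt\tau .
\]
\end{lemma}

\begin{lemma}\label{lem:moments}
Define the scalar signal $\chi=\V^\top\big((u_tu_t^\top-\Sigma_t)h_t\big)_t$. If $N\ge N_0$, the following hold with probability at least $1-\zeta/2$.
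\begin{enumerate}
\item[(a)] Evaluation at $(u',y',\Rb')=(u,y,\Rb)$ satisfies (P2), (P3) and (P4).
\item[(b)] $\pm\Dc(u,y,\Rb,\Sigma)\preceq\eps\|\psi\|^2\|v\|^2$, $\ \avg\|h_t\|^2\preceq2\|\psi\|^2\|v\|^2$, and $\|2\avg u_tu_t^\top-\Sigma\|\le\eps$.
\item[(c)] $\avg\chi_t^q\le(Cq)^{3q/2}$ for all unit $\psi,v$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem \ref{thm:main}}
We work on the events of both lemmas and abbreviate $\bar\eps=\eps^{1-2/q}$.

\paragraph{Elementary bounds.}
Set $s_t=1$ at corrupted sites and $s_t=c_t$ elsewhere. By (P1), $\pE$ satisfies
\[
s_t^2=s_t,\qquad\avg s_t\le2\eps,\qquad(1-s_t)(u_t'-u_t)=0,\qquad(1-s_t)(y_t'-y_t)=0.
\]
The quantity $\pn{P}=(\pE P^2)^{1/2}$ is a seminorm. Let $P_t$ be polynomials of degree at most two. The Cauchy--Schwarz inequality has a sum-of-squares proof, so
\begin{equation}\label{eq:cs}
\pn{\avg s_tP_t}^2\le2\eps\,\pE\avg s_tP_t^2 .
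\end{equation}
If $\pE\avg P_t^q\le K^q$ and $r\in\{2,4\}$, then
\begin{equation}\label{eq:holder}
\pE\avg P_t^r\le2K^r,\qquad \pE\avg s_tP_t^r\le4K^r\eps^{1-r/q}.
\end{equation}
To see this, note that the nonnegative univariate polynomial $\lambda^r+\lambda^{r-q}x^q-x^r$ is a sum of squares. Take $\lambda=K$ for the first bound. For the second, multiply by $s_t^2$ and take $\lambda=K\eps^{-1/q}$. This only needs $\pE\avg s_t\le3\eps$, so it remains valid if $s_t$ is set to $1$ on $\eps M$ further sites.

Applying (P2) and \eqref{eq:holder} to each row of a matrix $\Phi$, and then Cauchy--Schwarz to pairs of rows, gives
\begin{equation}\label{eq:four}
\pE\avg\|\Phi\bar u_t'\|^4\lesssim q^2\|\Phi\|_F^4 .
\end{equation}
The same bound holds for $\bar y_t'$, $\bar u_t$ and $\bar y_t$.

\paragraph{Feasibility.}
Evaluation at the clean data, with $c_t$ indicating the corruptions, satisfies (P1)--(P4). For any solution of the first program and any unit $\phi\in\R^p$,
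\[
\phi^\top(\widehat\Sigma-2\avg u_tu_t^\top)\phi=2\pE\avg s_t\big(\ip\phi{u_t'}^2-\ip\phi{u_t}^2\big).
\]
By \eqref{eq:holder} and Lemma \ref{lem:moments}(b), $\|\widehat\Sigma-\Sigma\|\le17q\bar\eps$. The other two bounds in Lemma \ref{lem:moments}(b) now show that the clean data satisfy (P5).

\paragraph{The error in a fixed direction.}
Let $\pE$ be any solution of the second program, and fix a unit vector $\psi$. Put
\[
g=\Rb^\top\psi,\qquad g'=\Rb'^\top\psi,\qquad\Delta=\big(\beta_k(g_k'-g_k)\big)_k,\qquad\eta=\sup_{\|v\|=1}\pn{\ip v\Delta}.
\]
By (P4), $\eta$ is finite. Since $\beta_k\ge1/4$ for $|k|<T$, it suffices to prove $\eta\lesssim q^{3/2}\ell^3\bar\eps$. Let $e(v)=\avg(f_t'-f_t)$, which is linear in $v$. Condition (P4), for $\pE$ and for the clean data, gives
\begin{equation}\label{eq:eta}
\pn{\ip v\Delta-e(v)}\le2\eps\qquad\text{when }\|v\|=1 .
\end{equation}

Call $v$ \emph{flat with density $\delta$} if $\|\hat v(\omega)\|=\delta^{-1/2}$ on a fraction $\delta$ of the frequencies and $\hat v=0$ elsewhere. Such a filter has unit norm. In Steps 1--5, $v$ is flat with density $\delta$. Define
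\[
b_t=\psi^\top(y_t'-y_t),\qquad d=h'-h=\V b,\qquad\xi_t=\ip{u_t}{d_t},\qquad\nu_t=\pE\|d_t\|^2 .
\]
Under $\pE$ we have $b_t=s_tb_t$ and $(1-s_t)f_t'=(1-s_t)(f_t+\xi_t)$. Therefore
\begin{equation}\label{eq:split}
e(v)=\avg s_tf_t'+\avg s_tb_t(\V^\top u)_t-\avg s_t(f_t+\xi_t).
\end{equation}
The last term pairs clean inputs with repaired outputs. Most of the work goes into bounding it.

\paragraph{Step 1: Energy of the repair.}
By \eqref{eq:four}, $\avg\nu_t^2\lesssim q^2$. Since $v$ is flat, $\sqrt\delta\,\V^\top\V$ is convolution with a scalar filter $\phi$ of unit norm. Hence \eqref{eq:holder} gives
\begin{equation}\label{eq:energy}
\sqrt\delta\,\avg\nu_t=\pE\avg s_tb_t(\phi*b)_t\le\tfrac12\pE\avg s_t\big(b_t^2+(\phi*b)_t^2\big)\lesssim q\bar\eps .
\end{equation}

\paragraph{Step 2: Clean inputs against the repair.}
We have $\max_t\nu_t\le Cq\sqrt M$. Take $\lambda\ge1$ with $\lambda^2\le4Cq\sqrt M$, and set $a=\lambda/\eps$. The assumption $N\ge N_0$ ensures that $a\le M$ and $a^2\tau\le\eps^2M$.

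Let $d^\circ$ be a centered Gaussian vector with covariance $\pE dd^\top$. It lies in the range of $\V$ almost surely. Write $\E^\circ$ for expectation over $d^\circ$ alone. The variable $\ip{u_t}{d^\circ_t}$ is Gaussian with variance $\pE\xi_t^2$. If $\nu_t\le\lambda^2$, then $\|d_t^\circ\|>a$ with probability at most $\eps^2$. Cauchy--Schwarz then gives
\[
\E^\circ\ip{u_t}{[d_t^\circ]_a}^2\ge(1-\sqrt3\,\eps)\pE\xi_t^2 .
\]
Apply Lemma \ref{lem:uniform} to $d^\circ$. Here $\gamma\le\sqrt\delta\|d^\circ\|\log^{3/2}a+2\eps\sqrt M$, so
\[
\gamma(\gamma+\|d^\circ\|)\lesssim\sqrt\delta\,\|d^\circ\|^2\log^3a+\eps(M+\|d^\circ\|^2).
\]
Taking $\E^\circ$ and using \eqref{eq:energy} and $\avg\nu_t\lesssim q$, we obtain
\begin{equation}\label{eq:xi}
\avg\one_{\{\nu_t\le\lambda^2\}}\pE\xi_t^2\le\pE\avg d_t^\top\Sigma_td_t+Cq\bar\eps\log^3(\lambda/\eps).
\end{equation}

Set $\lambda_0=q/\eps$ and $\Bc=\{t:\nu_t>\lambda_0^2\}$. Then
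\begin{equation}\label{eq:bad}
\avg\one_\Bc\le\eps,\qquad\avg\one_\Bc\nu_t\lesssim\eps^2,\qquad\avg\one_\Bc\frac{\pE\xi_t^2}{\nu_t}\lesssim\eps^2\ell^3 .
\end{equation}
The first two bounds follow from $\avg\nu_t^2\lesssim q^2$. For the third, \eqref{eq:xi} shows that the sites with $\lambda^2/4<\nu_t\le\lambda^2$ contribute at most $Cq\lambda^{-2}\log^3(\lambda/\eps)$. Sum this over $\lambda=2\lambda_0,4\lambda_0,\dots$ until all sites are covered.

\paragraph{Step 3: Comparing second moments.}
By the definition of $\chi$,
\[
\avg f_t\xi_t=\avg h_t^\top\Sigma_td_t+\avg b_t\chi_t .
\]
By \eqref{eq:holder} and Lemma \ref{lem:moments}(c),
\[
|\pE\avg b_t\chi_t|\le\tfrac12\pE\avg s_t(b_t^2+\chi_t^2)\lesssim q^3\bar\eps .
\]
Also $\avg f_t^2\nu_t\le(\avg f_t^4)^{1/2}(\avg\nu_t^2)^{1/2}\lesssim q^3$. So \eqref{eq:bad} gives
\[
|\pE\avg\one_\Bc f_t\xi_t|\le(\avg f_t^2\nu_t)^{1/2}\Big(\avg\one_\Bc\frac{\pE\xi_t^2}{\nu_t}\Big)^{1/2}\lesssim(q\ell)^{3/2}\eps .
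\]
Now expand $(f_t+\xi_t)^2$ on $\Bc^c$. Bound the average of $f_t^2$ by Lemma \ref{lem:moments}(b), the cross term by the last three displays, and the average of $\xi_t^2$ by \eqref{eq:xi} with $\lambda=\lambda_0$. Since $h'=h+d$, the result is
\begin{equation}\label{eq:upper}
\pE\avg\one_{\Bc^c}(f_t+\xi_t)^2\le\pE\avg h_t'^\top\Sigma_th_t'+\avg W_t(v,g)+Cq^3\ell^3\bar\eps .
\end{equation}
In the other direction, (P5), the bound on $\|\widehat\Sigma-\Sigma\|$, and $\pE\avg\|h_t'\|^2\lesssim q$ give
\begin{equation}\label{eq:lowerf}
\pE\avg f_t'^2\ge\pE\avg h_t'^\top\Sigma_th_t'+\pE\avg W_t(v,g')-Cq^2\bar\eps .
\end{equation}
Let $\bar s_t$ equal $1$ on $\Bc$ and $s_t$ elsewhere. Under $\pE$,
\[
\one_{\Bc^c}s_t(f_t+\xi_t)^2=\one_{\Bc^c}(f_t+\xi_t)^2-f_t'^2+\bar s_tf_t'^2 .
\]
By (P3) and \eqref{eq:holder}, $\pE\avg\bar s_tf_t'^2\lesssim q^2\bar\eps$. Subtracting \eqref{eq:lowerf} from \eqref{eq:upper} therefore yields
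\begin{equation}\label{eq:hybrid}
\pE\avg\one_{\Bc^c}s_t(f_t+\xi_t)^2\le Cq^3\ell^3\bar\eps+\avg\big|\pE W_t(v,g')-W_t(v,g)\big| .
\end{equation}

\paragraph{Step 4: The Wick terms.}
Fix a live position $i$, and restrict $g$ and $g'$ to the lags in $K_i$. On these lags, $\beta_k\ge\beta^{(i)}:=\min(i+1,L-i)/(2L)$. The matrix $X=\pE(g'-g)(g'-g)^\top$ is positive semidefinite and satisfies
\[
\tr X\le4,\qquad\|X\|\le\eta_i^2,\qquad\text{where }\eta_i=\min(2,\eta/\beta^{(i)}).
\]
Thus $\|X\|_F\le2\eta_i$ and $\|\pE(g'-g)\|\le\eta_i$. As $\|g\|\le1$, we get $\|\pE g'g'^\top-gg^\top\|_F\le4\eta_i$.

Each of $(\tr H_t)^2$ and $\tr(H_t^2)$ is a quadratic form in $g$ whose coefficient matrix has Frobenius norm at most $\|v\|^2=1$. Hence $|\pE W_t(v,g')-W_t(v,g)|\le8\eta_i$. The positions with $\beta^{(i)}\le\eps$ make up an $O(\eps)$ fraction of the sites. Summing a harmonic series over the remaining positions gives
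\begin{equation}\label{eq:wick}
\avg\big|\pE W_t(v,g')-W_t(v,g)\big|\lesssim\eps+\ell\eta .
\end{equation}

\paragraph{Step 5: Two bounds for flat filters.}
By \eqref{eq:cs} and \eqref{eq:holder}, the first two terms of \eqref{eq:split} satisfy
\[
\pn{\avg s_tf_t'}^2\lesssim q^2\eps\bar\eps,\qquad
\pn{\avg s_tb_t(\V^\top u)_t}^2\le\eps\,\pE\avg s_t\big(b_t^4+(\V^\top u)_t^4\big)\lesssim q^2\bar\eps^2 .
\]
Here we used that $(\V^\top u)_t$ is a unit linear form in $\bar u_t$. The part of the third term on $\Bc^c$ is bounded by \eqref{eq:cs}, \eqref{eq:hybrid} and \eqref{eq:wick}. For its part on $\Bc$, we have $\pn{\avg\one_\Bc s_tf_t}^2\lesssim q^2\eps\bar\eps$ as above, and \eqref{eq:bad} gives
\[
\pn{\avg\one_\Bc s_t\xi_t}^2\le(\avg\one_\Bc\nu_t)\Big(\avg\one_\Bc\frac{\pE\xi_t^2}{\nu_t}\Big)\lesssim\eps^4\ell^3 .
\]
Altogether,
\begin{equation}\label{eq:flat}
\pn{e(v)}\lesssim\eta_*:=(q\ell)^{3/2}\bar\eps+\sqrt{\eps\ell\eta}.
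\end{equation}

We also need a bound that improves as $\delta\to0$. Since $h'=\Pi h'$, we have $\avg f_t'=\avg\ip{(\Pi u')_t}{h_t'}$. The vector $(\Pi u')_t$ is the image of $\bar u_t'$ under a matrix of Frobenius norm $\sqrt\delta$. Cauchy--Schwarz and \eqref{eq:four} give $\pn{\avg f_t'}^2\lesssim q^2\delta$. The same holds for $f$, so
\begin{equation}\label{eq:narrow}
\pn{e(v)}\lesssim q\sqrt\delta .
\end{equation}

\paragraph{Step 6: General filters.}
Let $v$ be any unit filter. For $\lambda>0$, let $\delta_\lambda$ be the fraction of frequencies with $\|\hat v(\omega)\|>\lambda$. By Parseval's identity, $\delta_\lambda\le\min(1,\lambda^{-2})$. When $\delta_\lambda>0$, let $v^\lambda$ have transform $\delta_\lambda^{-1/2}\hat v/\|\hat v\|$ on those frequencies and zero elsewhere. This filter is real and flat, and $v=\int_0^\infty\sqrt{\delta_\lambda}\,v^\lambda\,d\lambda$. Using \eqref{eq:flat} for $\lambda\le1/\eps$ and \eqref{eq:narrow} for larger $\lambda$,
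\[
\pn{e(v)}\lesssim\eta_*\int_0^{1/\eps}\min(1,\lambda^{-1})\,d\lambda+q\int_{1/\eps}^\infty\lambda^{-2}\,d\lambda\lesssim\ell\eta_*+q\eps .
\]
With \eqref{eq:eta}, this gives $\eta\lesssim q^{3/2}\ell^{5/2}\bar\eps+\ell^{3/2}\sqrt{\eps\eta}$. Hence $\eta\lesssim q^{3/2}\ell^3\bar\eps$, as required. Both programs have size $N^{O(q)}$, so Theorem \ref{thm:simple} follows as well. \qed

\subsection{Proof of Theorem \ref{thm:fast}}
The hypothesis implies $J\ge C(p+\log(L/\zeta))$, $\ \eps M\ge C\log^4(M/\zeta)$, $\ \ell\le\log M$, and $\tau/M\lesssim\eps/\log^3M$. We use Lemma \ref{lem:uniform} and four further events, each of which fails with probability at most $\zeta/8$.

\paragraph{The cleaned output.}
Step 2 of the algorithm is the Euclidean projection onto the convex set $\mathcal K$ of signals whose coefficient vector has norm at most $2\sqrt J$ at every frequency. For the clean output, each of these norms is a $1$-Lipschitz function of a standard Gaussian vector and has mean at most $\sqrt J$. Gaussian concentration and a union bound give $y\in\mathcal K$.

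Similarly, $\E\|y-\operatorname{clip}y\|^2\lesssim\eps M$ and concentration give $\|y-\operatorname{clip}y\|^2\lesssim\eps M$. We also have $\|\operatorname{clip}\tilde y-\operatorname{clip}y\|^2\le8\ell\eps M$. Projection onto $\mathcal K$ is a contraction, so
\[
\|\hat y-y\|^2\lesssim\eps\ell M,\qquad\|\V\hat y\|^2\le4M\quad\text{for every unit filter }v.
\]
The second bound follows from $\hat y\in\mathcal K$ and Parseval's identity.

At each frequency, the coefficients of $u$ form a $J\times p$ Gaussian matrix with covariance at most $I$. A net argument bounds all their spectral norms by $C(\sqrt J+\sqrt p+\sqrt{\log(L/\zeta)})\lesssim\sqrt J$. Hence $\|\V^\top u\|^2\lesssim M$ for all unit $v$, and $\|[S_k(u,\hat y-y)]_k\|\lesssim\sqrt{\eps\ell}$.

Each entry of $S_k(u,y)$ is a quadratic Gaussian polynomial with variance $O(1/M)$. Hypercontractivity and a union bound put every entry within $C\log(Lp/\zeta)/\sqrt M$ of its mean. Define $P_t=(\hat y_{t+k}u_t)_k$, which agrees with $\tilde P_t$ at every uncorrupted site. We have shown that
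\begin{equation}\label{eq:idealmean}
\|\avg P_t-(\beta_kR_k^\top)_k\|\lesssim\sqrt{\eps\ell}.
\end{equation}

\paragraph{Small sets contribute little.}
For a unit filter $v$, put $d=\V\hat y$, so that $\ip v{P_t}=\ip{u_t}{d_t}$. Lemma \ref{lem:uniform} gives
\begin{equation}\label{eq:Fa}
\avg\ip{u_t}{[d_t]_a}^2\lesssim\log^3a+a^2\tau/M\qquad(3\le a\le M).
\end{equation}
At $a_0=\ell^2/\sqrt\eps$, the right side is $O(\ell^3)$. The sites with $\|d_t\|>a/2$ make up a fraction at most $16/a^2$, and $\|d_t\|\le2\sqrt M$ everywhere. Let $\alpha_t\in[0,1]$ satisfy $\avg\alpha_t\le2\eps$. Apply Cauchy--Schwarz on $\{\|d_t\|\le a_0\}$ and on each set $\{a/2<\|d_t\|\le a\}$, where $a=2a_0,4a_0,\dots$ and $a\le4\sqrt M$. This gives
\begin{equation}\label{eq:resil}
\avg\alpha_t|\ip v{P_t}|\lesssim\sqrt{\eps\ell^3}+\sum_a\Big(\frac{\log^{3/2}a}{a}+\sqrt{\frac\tau M}\Big)\lesssim\sqrt{\eps\ell^3}.
\end{equation}

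\paragraph{Good weights exist.}
We use the minimax and rounding argument of \cite{SCV,DKP}. By \eqref{eq:Fa} and $\avg\|d_t\|^2\le4$, every $v\in\R^{2Lp}$ satisfies
\[
\avg\min(\ip v{P_t}^2,a_0^2)\lesssim(1+\|v\|^2)\ell^3 .
\]
Let $Z\succeq0$ have trace one. Averaging over $v\sim\mathcal N(0,Z)$ gives $\avg\min(P_t^\top ZP_t,a_0^2)\lesssim\ell^3$. So the weights $\theta_t=\one\{P_t^\top ZP_t\le a_0^2\}$ satisfy $\avg\theta_t\ge1-\eps$ and $\avg\theta_tP_t^\top ZP_t\lesssim\ell^3$. By the minimax theorem, one choice of weights in $[0,1]$ works for every $Z$. Setting these weights to zero at the corrupted sites gives a feasible $\theta^*$ with $\|\avg\theta_t^*\tilde P_t\tilde P_t^\top\|\lesssim\ell^3$.

The minimizer $\hat\theta$ obeys the same bound. We have $(\hat\theta_t-\theta_t^*)_+\le\min(\hat\theta_t,1-\theta_t^*)$, and likewise with the roles exchanged. Cauchy--Schwarz therefore gives $\|\avg(\hat\theta_t-\theta_t^*)\tilde P_t\|\lesssim\sqrt{\eps\ell^3}$. Finally, $\avg\theta_t^*\tilde P_t=\avg\theta_t^*P_t$. Applying \eqref{eq:resil} with $\alpha=1-\theta^*$, then \eqref{eq:idealmean} and $\beta_k\ge1/4$, completes the proof. \qed

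\subsection{Proof of Corollary \ref{cor:ar}}
Apply Theorem \ref{thm:main} with $u=y$ to estimate $r=(R_k)_{|k|\le n}$. Project the estimate onto the convex set of symmetric sequences whose $(n+1)\times(n+1)$ Toeplitz matrix $\mathcal T(\cdot)$ is at least $I/\kappa$, and call the result $\hat r$. This set contains $r$, so the error does not increase.

Let $\theta$ and $\hat\theta$ solve the Yule--Walker equations for $r$ and $\hat r$, with zeroth coordinate equal to $1$. Both $\mathcal T(r)\theta$ and $\mathcal T(\hat r)\hat\theta$ are supported on that coordinate, where $d=\hat\theta-\theta$ vanishes. Hence
\[
\|d\|^2/\kappa\le d^\top\mathcal T(\hat r)d=d^\top\mathcal T(r-\hat r)\theta\le\|d\|\,\|r-\hat r\|\,\|\theta\|_{\mathcal H_\infty}.
\]
The spectral density equals $\sigma^2/|\theta(e^{\mathrm i\omega})|^2$, where the innovation variance $\sigma^2$ is at most $1$. Thus $\|\theta\|_{\mathcal H_\infty}\le\sqrt\kappa$, and $\|d\|\le\kappa^{3/2}\|r-\hat r\|$. \qed

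\section{Proof of the Lower Bound}
For two laws on sequences, let $d_H$ be the least expected number of differing positions over all couplings. It satisfies the triangle inequality. We first note that
\begin{equation}\label{eq:hamming}
d_H\big(\mathcal N(\mu,\Lambda^{-1}),\mathcal N(\mu',\Lambda^{-1})\big)\le\sum_t|\mu_t-\mu_t'|\sqrt{\Lambda_{tt}/(2\pi)}.
\end{equation}
Indeed, change the mean one coordinate at a time. The joint law of the other coordinates is unaffected. Conditionally on them, couple two univariate Gaussians of variance $1/\Lambda_{tt}$ optimally.

Let $\mathsf G$ and $\mathsf Q$ be the $N\times N$ circulant matrices whose eigenvalues are the values of $G$ and $Q$ at the $N$-th roots of unity. They commute, and $\mathsf Q$ is orthogonal. By stability, $\mathsf Gu$ differs from the response with zero initial state by a vector whose expected $\ell_1$ norm is bounded uniformly in $N$. Apply \eqref{eq:hamming} conditionally on $u$. The true model is then within $d_H=O(1)$ of the model $y=\mathsf Gu+z$. The same holds for $GQ$ and $\mathsf{GQ}$.

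In both circulant models, $y\sim\mathcal N(0,\mathsf{GG}^\top+\sigma^2I)$. Given $y$, the input is Gaussian with precision matrix $\Lambda=I+\mathsf G^\top\mathsf G/\sigma^2$. Its conditional mean is $\mu=\mathsf G^\top(\mathsf{GG}^\top+\sigma^2I)^{-1}y$ in the first model and $\mathsf Q^\top\mu$ in the second. Since $\Cov(\mu)\preceq I$,
\[
\E\|\mu-\mathsf Q^\top\mu\|^2\le\|I-\mathsf Q\|_F^2=N\big(\|Q-1\|_{\mathcal H_2}^2+o(1)\big),\qquad\Lambda_{tt}=1+\|G\|_{\mathcal H_2}^2/\sigma^2+o(1).
\]
Apply \eqref{eq:hamming} conditionally on $y$, followed by Cauchy--Schwarz. The original trajectories can thus be coupled to differ at no more than $\eps N/(2\sqrt{2\pi})+o(N)$ times in expectation. For large $N$ this is at most $\eps N/4$.

The adversary draws the second trajectory from this coupling given the first, and substitutes it whenever at most $\eps N$ changes are needed. By Markov's inequality, the substitution takes place with probability at least $3/4$. This proves Theorem \ref{thm:lower}. \qed

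\section{Quadratic Deviations on a Subspace}\label{app:chaos}
A direct use of matrix concentration would put a logarithm of the dimension into Lemma \ref{lem:uniform}, and hence into the estimation error. We avoid it by bounding covering numbers through small ball probabilities, as in \cite{KuL}. We use two published results.
\begin{itemize}
\item \emph{Gaussian correlation} \cite{Royen}. For a centered Gaussian measure $\mu$ and symmetric closed convex sets $A,A'$, we have $\mu(A\cap A')\ge\mu(A)\mu(A')$.
\item \emph{Suprema of chaos processes} \cite[Theorem 3.1]{KMR}, combined with Dudley's bound. Let $\mathcal M$ be a set of matrices with spectral norms at most $a$ and Frobenius norms at most $r$. Let $\mathsf N(\alpha)$ be its covering number at radius $\alpha$ in spectral norm, and let $x$ be a standard Gaussian vector. For $\tau\ge1$, with probability at least $1-2e^{-\tau}$,
\[
\sup_{A\in\mathcal M}\big|\|Ax\|^2-\|A\|_F^2\big|\le C\gamma(\gamma+r),\qquad\gamma=\int_0^a\sqrt{\log\mathsf N(\alpha)}\,d\alpha+a\sqrt\tau .
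\]
\end{itemize}

\begin{lemma}\label{lem:fixed}
Let $\Pi$ be an orthogonal projection on $(\R^p)^M$ with $\tr\Pi_{tt}\le\delta$ for every $t$, where $0<\delta\le1$. Fix $a\ge3$, $r>0$ and $\tau\ge1$. With probability at least $1-2e^{-\tau}$, every $d$ in the range of $\Pi$ with $\|d\|\le r$ satisfies
\[
\sum_t\ip{u_t}{[d_t]_a}^2\le\sum_td_t^\top\Sigma_td_t+C\gamma(\gamma+r),\qquad\gamma=\sqrt\delta\,r\log^{3/2}a+\frac{\sqrt M}a+a\sqrt\tau .
\]
\end{lemma}
\begin{proof}
Write $\|d\|_\infty=\max_t\|d_t\|$, and let $\mathcal S$ be the set of vectors in the statement. We first bound the covering number $\mathsf N(\alpha)$ of $\mathcal S$ in this norm.

Let $x\sim\mathcal N(0,\sigma^2\Pi)$ with $\sigma^2=\alpha^2/(16\delta\log a)$. Since $\E\|x_t\|^2\le\sigma^2\delta$, we have $\E\exp(\|x_t\|^2/(4\sigma^2\delta))\le\sqrt2$. Hence $\Pro(\|x_t\|>\alpha)\le\sqrt2\,a^{-4}$. By Gaussian correlation,
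\[
\Pro(\|x\|_\infty\le\alpha)\ge(1-\sqrt2\,a^{-4})^M\ge\exp(-3M/a^4).
\]
For $d\in\mathcal S$, the formula for the Gaussian density and the symmetry of the ball give
\[
\Pro(\|x-d\|_\infty\le\alpha)\ge e^{-r^2/(2\sigma^2)}\,\Pro(\|x\|_\infty\le\alpha).
\]
These events are disjoint for points more than $2\alpha$ apart. Taking a maximal such family and rescaling $\alpha$, we find
\[
\log\mathsf N(\alpha)\lesssim\frac{\delta r^2\log a}{\alpha^2}+\frac M{a^4}.
\]
The range of $\Pi$ has dimension at most $M$. For $\alpha<1/a$, a volume bound therefore gives $\log\mathsf N(\alpha)\le\log\mathsf N(1/a)+M\log(3/(a\alpha))$. Integrating separately over $(0,1/a)$ and $(1/a,a)$,
\[
\int_0^a\sqrt{\log\mathsf N(\alpha)}\,d\alpha\lesssim\sqrt\delta\,r\log^{3/2}a+\sqrt M/a .
\]

Now write $u=Ux'$ with $x'$ standard Gaussian and $\|U\|\le1$. Define $A_dx'=(\ip{u_t}{[d_t]_a})_t$. Clipping is a contraction, so $\|A_d-A_{d'}\|\le\|d-d'\|_\infty$ and $\|A_d\|\le a$. Also $\|A_d\|_F^2\le\sum_td_t^\top\Sigma_td_t\le r^2$. The chaos bound completes the proof.
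\end{proof}

\subsection{Proof of Lemma \ref{lem:uniform}}
Put $K=8Mp/\zeta$. By Markov's inequality, $\|u\|^2\le K$ except with probability $\zeta/8$. If $\|d\|\ge K^3$, the left side of the claimed inequality is then at most $M^2K\le\|d\|$. The claim follows in this case because $\gamma\ge1$.

For smaller $d$, round $a$ and $\max(1,\|d\|)$ up to powers of two. This does not decrease the left side, and it changes the error term by at most a constant factor.

The projection $\Pi$ is determined by a set of frequencies and one unit vector in $\mathbb C^p$ at each of them. These projections therefore have a $K^{-10}$-net in spectral norm, of size at most $2^{2L}(CK^{10})^{4Lp}$, in which each projection is approximated by one with the same set of frequencies. Let $\Pi'$ be the approximation to $\Pi$. Replacing $d$ by $\Pi'd$ moves it by at most $K^{-7}$ and changes each of the two sums by $O(1)$.

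Apply Lemma \ref{lem:fixed} to every member of the net and every pair of dyadic values. The choice of $\tau$ makes the total failure probability of these applications at most $\zeta/4$. \qed

\section{Moments of the Clean Trajectory}\label{app:moments}
We prove Lemma \ref{lem:moments}. We use Wick's formula and Gaussian hypercontractivity \cite{Janson}. The latter states that a Gaussian polynomial $P$ of degree $j$ satisfies $\|P\|_{L^r}\le(r-1)^{j/2}\|P\|_{L^2}$ for $r\ge2$.

\paragraph{Reduction to expectations.}
The joint covariance of $(u,y)$ is at most $2I$. Consider the average over the $J$ blocks of a monomial of degree at most $3q$ in the entries of one block. By the Gaussian Poincar\'e inequality, its variance is at most $(Cq)^{Cq}/J$. Hypercontractivity and a union bound show that, with probability at least $1-\zeta/2$, all these averages are within
\[
\big(qL(m+p)\log(2/\zeta)\big)^{Cq}/\sqrt J
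\]
of their means. Take the constant in $N_0$ large enough. Then every polynomial or matrix in the lemma, including $[S_k(u,y)]_k$, differs from its mean by coefficients whose absolute values sum to at most $\eps$.

A monomial of bidegree $(2j,2j)$ in $(\psi,v)$ is a product of two monomials of bidegree $(j,j)$. With either sign, it is therefore $\preceq\|\psi\|^{2j}\|v\|^{2j}$. The analogous statement holds for monomials in $\phi$. So it remains to bound the expectations at a single site. Those of $S_k$, $u_tu_t^\top$ and $\Dc$ were identified in Section \ref{sec:proc}. The normalization gives
\[
\E\ip\phi{\bar u_t}^q=(q-1)!!\,\big(\phi^\top\Cov(\bar u_t)\phi\big)^{q/2}\preceq q^{q/2}\|\phi\|^q,\qquad\E\|h_t\|^2\preceq\|\psi\|^2\|v\|^2,
\]
and the first bound also holds for $\bar y_t$. This settles (P2), (P4) and part (b).

\paragraph{Condition (P3).}
This is an instance of certifiable hypercontractivity \cite{KOTZ}, and we include a direct proof. Write $u_t=Ux$ and $h_t=U'x$, where $x$ is standard Gaussian and $\|U\|\le1$. Then $f_t=x^\top Ax$, where $A$ is the symmetric part of $U^\top U'$. We have
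\[
\|A\|_F^2\preceq\|U'\|_F^2\preceq\|\psi\|^2\|v\|^2,\qquad(\tr A)^2=\big(\tr H_t(v,\Rb^\top\psi)\big)^2\preceq\|\psi\|^2\|v\|^2 .
\]
By Wick's formula, $\E(f_t-\tr A)^q$ is a sum of at most $(2q)^q$ products $\prod_i\tr A^{r_i}$, with $r_i\ge2$ and $\sum_ir_i=q$. The number of odd $r_i$ is even. Split each $r_i$ into two nearly equal parts, alternating the side that receives the larger part. Each product then equals $\ip XY$, where $X$ and $Y$ are tensor products of positive powers of $A$, each of total degree $q/2$.

Submultiplicativity of the squared Frobenius norm has a sum-of-squares proof. Hence $\ip XY\preceq(\|X\|_F^2+\|Y\|_F^2)/2\preceq\|A\|_F^q$. It follows that
\[
\E f_t^q\preceq2^q\big((2q)^q+1\big)\|\psi\|^q\|v\|^q,
\]
which leaves room for the sampling error in (P3).

\paragraph{Part (c).}
Fix a site $s$ and unit vectors $\psi,v$. For $t$ in the block of $s$, put $a_t=v_{s-t}$ and $H_t=\E h_tu_t^\top$. Then $\sum_t\|a_t\|^2=1$, $\|H_t\|\le1$ and $|\tr H_t|\le1$. The Wick decomposition of $\chi_s$ is
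\[
\chi_s=\sum_t{:}\ip{a_t}{u_t}\ip{u_t}{h_t}{:}\;+\;\sum_t\ip{(H_t+(\tr H_t)I)a_t}{u_t}.
\]
The linear part has variance at most $4$, because $\Cov(u)\preceq I$.

For the cubic part, write $u=Ux$ with $\|U\|\le1$, and write $h_{t,i}=\ip{\varrho_{t,i}}x$. Its kernel is the image under $U^\top\otimes U^\top\otimes I$ of
\[
\sum_{t,i}(e_t\otimes a_t)\otimes(e_t\otimes e_i)\otimes\varrho_{t,i},
\]
where $e_t,e_i$ are coordinate vectors. The summands are orthogonal, so the kernel has squared norm at most $\sum_t\|a_t\|^2\,\E\|h_t\|^2\le1$. The cubic part thus has variance at most $3!=6$. Therefore $\E\chi_s^2\le10$, and hypercontractivity gives $\E\chi_s^q\le(Cq)^{3q/2}$. \qed

\end{document}
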